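# Limits of interval-based firing-rate models: integrate-and-fire neurons with identical interspike intervals and opposite network stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenmode reductions of the refractory density equation build a firing-rate model from the interspike interval (ISI) densities of a neuron at constant input. Here, we determine how far any such construction can go for white-noise integrate-and-fire neurons with a twice continuously differentiable drift. If a reflecting barrier sits at the reset, the stationary rate on any open set of input means and noise intensities determines the drift up to mirror reflection. The complete ISI densities determine nothing more. For a barrier at a finite distance below the reset, we classify all pairs with equal ISI densities. The undetermined reflection can decide the collective dynamics. With the barrier at the reset, the leaky integrate-and-fire neuron and its mirror image have the same ISI density at every constant input. Yet for suprathreshold drive, weak noise and synapses faster than the membrane, exactly one of the two networks is linearly stable over a coupling range of order one. No interval-based model, of any dimension, predicts the susceptibility with a worst-case relative error below 100%. A second pair of neurons shows that the obstruction persists without a barrier.

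## I. Introduction

Firing-rate (FR) models replace a population of spiking neurons by a few differential equations [1]. A systematic way to obtain them is to expand the population density in eigenmodes and keep the slowest ones. For noisy integrate-and-fire (IF) neurons, this expansion starts from the Fokker-Planck equation [2–5], and therefore requires knowledge of the subthreshold dynamics.

Pietras, Gallice and Schwalger [6] removed this requirement for neurons whose hazard rate depends on their age and on the momentary input. Their eigenvalues solve $P_L(\lambda)=1$, where $P_L$ is the Laplace transform of the ISI density. Their amplitudes and coupling coefficients also follow from the ISI densities at constant input. They applied the method to IF neurons, proved that it yields the Fokker-Planck spectrum, and concluded that both approaches give the same FR model (Appendix C of [6]). Their open questions concern the coupling coefficients and the information gained from ISI statistics beyond the rate and the coefficient of variation (CV). This suggests asking what the best possible model would achieve if it were given the entire ISI density at every constant input.

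Earlier work bears on this question from two sides. It is known that the response of a population depends on the noise model [7], so we fix the noise model and let only the drift vary. For the leaky IF (LIF) neuron, Vinci and Mattia [4] expressed the coupling to the stationary mode in closed form, using the known drift. On the inverse side, Vilela and Lindner [8] studied whether rate and CV determine the input of a given IF model. Bal and Chou [9] recovered a drift from one exit-time distribution when it is already known on half of the domain. Fok and Chou [10] showed numerically that distributions measured under several conditions improve the reconstruction. To our knowledge, the drifts that remain indistinguishable under all constant inputs have not been classified.

We give this classification for a reflecting barrier at any finite position, and we derive its consequences for FR models. When the barrier is at the reset, the stationary rate as a function of input mean and noise already fixes all ISI densities, and hence all eigenvalues. Exactly one binary choice remains open, namely the orientation of the drift between reset and threshold. At weak noise, this choice can nearly reverse the resonant response and can decide whether a network is stable.

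Section II defines the model. Section III contains the classification. Section IV gives the lower bounds and the examples with opposite stability, and Sec. V discusses their scope. The longer proofs are in the Appendix.

## II. Integrate-and-fire model

### A. Microscopic model

With time in units of the membrane time constant, the potential obeys

$$\dot v=f(v)+\mu+\sqrt{2D}\,\xi(t),\tag{1}$$

where $\xi$ is Gaussian white noise. The threshold is $1$, the reset is $0$, and there is a reflecting barrier at $a\le0$. The value $a=-\infty$ means that there is no barrier. Throughout, the drift $f$ is of class $C^2$. We write $b=f+\mu$, and $r(\mu,D)$ for the stationary rate.

Let $\psi(v;s)$ be the Laplace transform of the passage-time density from $v$ to threshold, so that $P_L(s)=\psi(0;s)$. For finite $a$, one has $\psi=u(v;s)/u(1;s)$, where

$$Du''+bu'=su,\qquad u(a)=1,\quad u'(a)=0.\tag{2}$$

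Iterating the integrated form of Eq. (2) gives

$$u(v;s)=1+\sum_{n\ge1}\Big(\frac sD\Big)^n\!\!\int\limits_{a<x_1<y_1<\dots<x_n<y_n<v}\!\!\exp\Big(-\frac1D\sum_{j=1}^n\int_{x_j}^{y_j}b\Big)\,d^nx\,d^ny.\tag{3}$$

The coefficient of $s$ is the mean passage time from $a$ to $v$. The $n$th term is bounded by $(\mathrm{const}\cdot|s|)^n/(2n)!$, so $u$ is entire in $s$ of order at most $1/2$. Hadamard's theorem yields the classical product [11]

$$u(v;s)=\prod_j\big(1+s/\nu_j(v)\big).\tag{4}$$

Here $0<\nu_1(v)<\nu_2(v)<\dots$ are the Sturm-Liouville eigenvalues with reflection at $a$ and absorption at $v$. The product is empty for $v=a$.

### B. Macroscopic dynamics: susceptibility and stability

As in [6], an infinite population is coupled through its activity $A(t)$. The mean input in Eq. (1) is replaced by $h(t)$, where

$$\tau_h\dot h=-h+I+JA(t).\tag{5}$$

We set $I=\mu-Jr(\mu,D)$, so that there is an asynchronous state with $h=\mu$. With $U'=b/D$, its density is

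$$p_0(v)=\frac rD\int_{\max(v,0)}^1e^{U(v)-U(y)}\,dy.$$

An input perturbation $h_1e^{st}$ changes the density by $qe^{st}$ and the activity by $A_1e^{st}$. The flux perturbation is $j=bq-Dq'+h_1p_0$. The linearized Fokker-Planck equation reads $sq=-j'+A_1\delta(v)$, with $q(1)=0$, $j(1)=A_1$ and no flux through the lower end. Multiplying by $\psi$ and integrating by parts gives the susceptibility

$$\chi(s)=\frac{A_1}{h_1}=\frac{N(s)}{1-P_L(s)},\qquad N(s)=\int_a^1p_0\,\psi'\,dv.\tag{6}$$

The singularity at $s=0$ is removable. Together with Eq. (5), this gives the characteristic equation

$$1+\tau_hs=J\chi(s).\tag{7}$$

We call the asynchronous state *stable* if Eq. (7) has no root with $\operatorname{Re}s\ge0$, and *unstable* if it has a root with $\operatorname{Re}s>0$. This is the linear criterion used in [6].

### C. Interval-based models

An *interval-based model* is any rule that predicts the population dynamics from the ISI densities at all constant inputs $(\mu,D)$. We place no restriction on its dimension or computational cost. Every order of the hierarchy in [6] is such a rule. So is the untruncated refractory density equation with the hazard rate measured at constant input.

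## III. What stationary firing determines

### A. Mirror symmetry

The *mirror image* of $f$ on a bounded interval $[a,v]$ is the function $x\mapsto f(a+v-x)$. Reflection maps a family of $n$ disjoint subintervals to another such family, and it preserves the integration measure in Eq. (3). Hence

$$u(v;s)\text{ is unchanged when }f\text{ is replaced by its mirror image on }[a,v].\tag{8}$$

This is a form of the known duality between absorbing and reflecting boundaries [12]. Our task is to show that there are no other coincidences.

### B. Barrier at the reset

Write $f^*(v)=f(1-v)$.

**Theorem 1.** *Let $a=0$ and $f,g\in C^2[0,1]$. The following are equivalent:*

1. *The stationary rates of $f$ and $g$ agree on a nonempty open set of inputs $(\mu,D)$.*
2. *Their ISI densities agree for all $\mu\in\mathbb R$ and $D>0$.*
3. *Either $g=f$ or $g=f^*$.*

Equation (8) gives 3 ⇒ 2, and 2 ⇒ 1 is immediate. For 1 ⇒ 3, we use that the rate encodes the autocorrelation of a plane curve, the graph of $W(v)=\int_0^vf$. Recovering a shape from its autocorrelation is familiar from the covariogram problem for convex bodies [13]. Our curve need not be convex, and the analogous uniqueness statement for binary strings is false [14].

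*Proof of 1 ⇒ 3.* A tilde marks quantities belonging to $g$. For a lag $\ell\in(0,1)$, define

$$X_\ell(y)=W(y)-W(y-\ell),\qquad y\in[\ell,1],$$

and let $m_\ell$ be the image of Lebesgue measure under $X_\ell$. With $\beta=1/D$ and $z=\mu/D$, Eq. (3) gives

$$\frac1{\beta r}=\int_0^1d\ell\int m_\ell(dX)\,e^{-z\ell-\beta X}.\tag{9}$$

This is the Laplace transform of a compactly supported measure in the plane, so its values on an open set determine that measure. Since $m_\ell$ is weakly continuous in $\ell$, we obtain $m_\ell=\tilde m_\ell$ for every $\ell$.

*Step 1: the first moment.* The values of $X_\ell$ at the ends of its domain are

$$e_0(\ell)=W(\ell),\qquad e_1(\ell)=W(1)-W(1-\ell).$$

Write $e_0=\bar e+w$ and $e_1=\bar e-w$. Then

$$w(1-\ell)=w(\ell),\qquad w(0)=w(1)=0,\qquad \bar e(\ell)+\bar e(1-\ell)=W(1).$$

The first moment of $m_\ell$ has $\ell$-derivative $W(1-\ell)-W(\ell)$. This function determines $W(1)$ and $\bar e$, so both are common to $f$ and $g$.

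*Step 2: $w^2=\tilde w^2$.* An end value leaves a one-sided singularity in $m_\ell$. The following lemma, proved in Appendix A, says when interior points cannot imitate it.

**Lemma 1.** *Suppose $m_\ell=\tilde m_\ell$ for all $\ell$. Let $e$ be one of $e_0,e_1,\tilde e_0,\tilde e_1$. If its value at $\ell_0\in(0,1)$ differs from those of the other three, then $e''(\ell_0)=0$.*

Let $O$ be the open set where $w^2\ne\tilde w^2$. At points of $O$ with $w\ne0$, the lemma applies to $e_0$ and $e_1$, so $w''=0$. Any other point of $O$ is a limit of such points or is interior to $\{w=0\}$. Thus $w''=0$ on $O$, and likewise $\tilde w''=0$.

Put $p=w+\tilde w$ and $q=w-\tilde w$, so that $O=\{pq\neq0\}$. Suppose $(\ell_1,\ell_2)$ is a component of $O$. On it, $p$ and $q$ are nonzero affine functions whose product vanishes at both ends. Neither factor can vanish at both ends. After exchanging their names if necessary,

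$$p(\ell_1)=0,\qquad p(\ell_2)\ne0,\qquad q(\ell_2)=0,\qquad q'(\ell_2)\ne0.$$

Because $p(1)=0$, we have $\ell_2<1$. The product changes sign at $\ell_2$, so another component $(\ell_2,\ell_3)$ starts there. Since $p$ and $q$ are $C^1$, they continue on it as the same affine functions. Their only zeros are $\ell_1$ and $\ell_2$, which contradicts $p(\ell_3)q(\ell_3)=0$. Hence $O$ is empty.

*Step 3: the sign is global.* Decompose

$$X_\ell(y)=[\bar e(y)-\bar e(y-\ell)]+[w(y)-w(y-\ell)].$$

Under $y\mapsto1+\ell-y$, the first bracket is even and the second is odd. The cross term therefore drops out of the second moment of $m_\ell$. It follows that $\int_\ell^1[w(y)-w(y-\ell)]^2dy$ is the same for $w$ and $\tilde w$.

By Step 2, the two functions, extended by zero, have the same autocorrelation. Both are even about $1/2$. Their Fourier transforms about that point are thus real on the real axis and have equal squares. These transforms are entire, so $\tilde w=w$ or $\tilde w=-w$. In the first case $g=f$. In the second, $\tilde W=e_1$ and $g=f^*$. ∎

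Consequently, in this class the rate $r(\mu,D)$ determines the CV, the skewness and all eigenvalues at every input.

### C. Barrier below the reset

**Theorem 2.** *Let $-\infty<a<0$ and $f,g\in C^2[a,1]$. Their ISI densities agree on a nonempty open set of inputs if and only if, on each of the intervals $[a,0]$ and $[a,1]$, the function $g$ equals $f$ or the mirror image of $f$ on that interval. In that case the densities agree for all inputs.*

*Proof.* Sufficiency follows from Eq. (8) and $P_L=u(0;s)/u(1;s)$. For necessity, we exclude cancellations in this quotient.

With $\sigma=s/D$, Eq. (2) becomes $u''+(z+\beta f)u'=\sigma u$, which makes sense for all real $(\beta,z)$. The zeros in $\sigma$ of $u(0)$ and $u(1)$ are simple Sturm-Liouville eigenvalues. They are therefore real-analytic functions on the $(\beta,z)$ plane.

At $\beta=0$, a solution vanishing at both $0$ and $1$ is a multiple of $e^{-zv/2}\sin k\pi v$, with $k$ a positive integer. The conditions at $a$ then force $z=2k\pi\cot(k\pi a)$. This allows only countably many $z$, so no zero of $u(0)$ coincides identically with a zero of $u(1)$. Hence, outside a null set of inputs, there is no cancellation for either $f$ or $g$.

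At such inputs, the zeros and poles of $P_L$ determine $u(0;s)$ and $u(1;s)$ separately, by Eq. (4). The mean passage times from $a$ to $0$ and from $a$ to $1$ thus agree for $f$ and $g$ almost everywhere on the open set, and everywhere on it by continuity. Rescale each interval to $[0,1]$ and apply Theorem 1. ∎

## IV. Population dynamics of specific neuron models

### A. Weak noise

Assume $b\ge b_*>0$ on the whole voltage range. Let $v(t)$ be the noiseless trajectory from reset to threshold, with period $T=\int_0^1dv/b$. Put $\Omega=2\pi/T$, and let $Z(t)=1/b(v(t))$ be the phase response curve. Define

$$\zeta=\frac{\psi'}{s\psi},\qquad N_0(s)=\frac sT\int_0^TZ(t)\,e^{-s(T-t)}dt.\tag{10}$$

Below, $c$ and $C$ denote positive constants independent of $D$, $s$ and $J$. The following estimates are proved in Appendix B.

**Lemma 2.** *For any $a\in[-\infty,0]$, small $D$, $\operatorname{Re}s\ge0$ and real $\omega$, we have $|\zeta|\le1/b_*$ and*

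$$r=\frac1T+O(D),\qquad \frac{p_0(0)}r=\frac1{b(0)}+O(D),\qquad \Big|\zeta(1)-\frac1{b(1)}\Big|\le CD(1+|s|),\tag{11}$$

$$|P_L-e^{-sT}|\le CD|s|(1+|s|),\qquad |N-N_0|\le CD|s|(1+|s|)^2,\tag{12}$$

$$1-|P_L(i\omega)|\ge c\min(D\omega^2,1).\tag{13}$$

*Moreover, the state at coupling $J$ is stable if Eq. (7) has no root on the imaginary axis for any coupling between $0$ and $J$.*

Replacing $f$ by $f^*$ replaces $Z(t)$ by $Z(T-t)$. The intervals are blind to this reversal, but $N_0$ is not.

### B. Response to weak modulation of the input

Let $a=0$. The LIF drift is $f(v)=-v$, and its mirror image is $f^*(v)=v-1$. We label them by $\gamma=1$ and $\gamma=-1$, so that $b'=-\gamma$. For $\mu>1$, put

$$z_0=\frac1{b(0)},\qquad z_1=\frac1{b(1)},\qquad d=\frac1{\mu(\mu-1)},\qquad T=\ln\frac\mu{\mu-1}.$$

Then $z_1-z_0=\gamma d$ and $Z(t)=z_0e^{\gamma t}$, so

$$N_0(s)=\frac sT\,\frac{z_1-z_0e^{-sT}}{s+\gamma}.\tag{14}$$

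The relative error of a predicted susceptibility $\hat\chi$ is $|\hat\chi-\chi|/|\chi|$.

**Theorem 3.** *Let $a=0$. Fix an input and a frequency at which $\chi_f$ and $\chi_{f^*}$ are nonzero. The smallest relative error that an interval-based model can guarantee for all $C^2$ drifts with the ISI densities of $f$ is*

$$\mathcal E_f=\frac{|\chi_f-\chi_{f^*}|}{|\chi_f|+|\chi_{f^*}|}.\tag{15}$$

*A rule using only $r(\mu,D)$ attains it. For the LIF neuron with $\mu>1$, at $s=i\Omega$, both susceptibilities have modulus at least $c/D$ for small $D$, and*

$$\lim_{D\to0}\mathcal E_f=\frac{\Omega}{\sqrt{1+\Omega^2}}.\tag{16}$$

*The best worst-case error over drifts, inputs and frequencies is therefore $1$, the error of predicting no response at all.*

*Proof.* By Theorem 1, the rate and the ISI densities each leave exactly the candidates $f$ and $f^*$. The triangle inequality gives the lower bound (15). It is attained by the point dividing the segment from $\chi_f$ to $\chi_{f^*}$ in the ratio $|\chi_f|:|\chi_{f^*}|$.

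For the LIF pair, the denominator in Eq. (6) is common to both neurons. At $s=i\Omega$ it is $O(D)$, by Eq. (12). The numerators tend to $i\Omega d/[T(1+i\gamma\Omega)]$, by Eqs. (12) and (14). This proves Eq. (16). Finally, $\Omega\to\infty$ as $\mu\to\infty$. ∎

For a membrane time constant of 20 ms and a rate of 25 Hz, the limit (16) already exceeds 95%.

### C. Interacting neurons

The same ambiguity decides the stability of the network.

**Theorem 4.** *Let $a=0$, $\mu>1$ and $0<\tau_h<1$, and put*

$$J_*=\frac{2(1-\tau_h)\,\mu(\mu-1)}{2\mu-1}\,\ln\frac{\mu}{\mu-1}.$$

*For every compact interval $\mathcal J\subset(-\infty,J_*)$ there are $C,D_0>0$ such that, for $D<D_0$ and $J\in\mathcal J$, the asynchronous states behave as follows:*

| | Inhibition, $J\le-CD$ | Excitation, $J\ge CD$ |
|---|---|---|
| LIF drift $-v$ | stable | unstable |
| Mirror drift $v-1$ | unstable | stable |

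The proof is in Appendix C. The link between the phase response curve and stability at weak noise goes back to Abbott and van Vreeswijk [15]. Here we control all frequencies at positive noise, for two neurons whose ISI densities are exactly equal. At every coupling in the table, every interval-based model fails to give the correct verdict for at least one of the two networks.

### D. Neurons without a barrier

The obstruction is not caused by the barrier.

**Theorem 5.** *Let $a=-\infty$. Let $f_+$ and $f_-$ be any $C^2$ drifts with $f_\pm\ge1$ and*

$$f_\pm(v)=2\pm\cos2\pi v\qquad\text{for }v\ge-\tfrac12.$$

*For example, both may equal the leak $-v$ for $v\le-2$.*

1. *For all $\mu>-1$ and $D>0$, their ISI distributions are within $2e^{-(1+\mu)/(2D)}$ in total variation. They are identical if the cosine formula holds for all $v$.*
2. *At $\mu=0$, we have $\Omega=2\pi\sqrt3$, and $\chi_-(i\Omega)/\chi_+(i\Omega)\to-1$ as $D\to0$.*
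3. *At $\mu=0$ and for every $\tau_h>0$, there are $J_0,C,D_0>0$ such that the following holds for $D<D_0$ and $CD\le|J|\le J_0$. With excitation, the $f_+$ network is stable and the $f_-$ network is unstable. With inhibition, the roles are exchanged.*

The proof is in Appendix D. By part 1, telling these neurons apart from inputs with $\mu\ge0$ and noise at most $D$ requires at least of order $e^{1/(2D)}$ intervals.

## V. Discussion

We have determined the information contained in stationary intervals for IF neurons with a $C^2$ drift and a finite barrier. For a barrier at the reset, higher ISI statistics add nothing to the rate once its dependence on both $\mu$ and $D$ is known. What remains unknown is the orientation of the drift, and Eq. (15) gives the exact cost of not knowing it.

These results leave the theory of [6] intact for neurons whose hazard rate depends only on age and momentary input. They also agree with the equality of the Fokker-Planck and refractory density spectra. They show, however, that equal spectra do not imply equal FR dynamics under time-dependent input. Mirror neurons share the eigenvalues $\lambda_n$ and the amplitudes $-1/P_L'(\lambda_n)$, yet their responses differ. Retaining more modes cannot repair this, nor can a more accurate evaluation of the coupling coefficients from the ISI densities. Other data, such as a phase response curve, are needed.

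### A. Extensions

A common absolute refractory period only shifts the ISI density, so Theorems 1 and 2 hold with it unchanged. Theorem 1 also applies to bond rupture models of the kind studied in [10]. At known mobility, and for a start at the reflecting end, the mean rupture time as a function of force and temperature determines a $C^2$ force profile on a known interval up to reflection.

### B. Open questions

First, our uniqueness proofs vary both $\mu$ and $D$. We do not know whether the ISI densities for all $\mu$ at a single noise intensity leave further ambiguities. Second, Lemma 1 uses two derivatives of the drift and gives no error estimate for a reconstruction. Third, we have not classified equal ISI densities in the absence of a barrier. Finally, Theorems 4 and 5 concern linear stability and do not describe the state that the unstable network reaches.

## Appendix A: Proof of Lemma 1

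By symmetry, let $e\in\{e_0,e_1\}$, and suppose $e''(\ell_0)\ne0$. Choose an open interval $E\ni\ell_0$ on which $e''\ne0$ and $e$ differs from the other three end values.

*Choice of a good lag.* An interior degenerate critical point of $X_\ell$ at level $e(\ell)$ is a pair $0<x<y<1$ with

$$y-x=\ell,\qquad W(y)-W(x)=e(\ell),\qquad f(x)=f(y),\qquad f'(x)=f'(y).$$

We claim that such pairs exist only for a null set of $\ell\in E$. There are three cases.

(i) Suppose $f(y)\ne e'(\ell)$. The equation $W(y)-W(x)=e(y-x)$ locally defines a $C^1$ graph $y=\varphi(x)$. At the given pair, $\varphi'=(f(x)-e')/(f(y)-e')=1$.

(ii) Suppose $f'(y)\ne0$. The equation $f(y)=f(x)$ locally defines a $C^1$ graph $y=\varphi(x)$. At the given pair, $\varphi'=f'(x)/f'(y)=1$.

In both cases, $\ell$ is a critical value of $\varphi(x)-x$. Countably many such graphs cover all these pairs. By Sard's theorem, the corresponding lags form a null set.

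(iii) Otherwise $f(y)=e'(\ell)$ and $f'(y)=0$, so $e'(\ell)$ is a critical value of $f$. These values form a null set, and $e'$ is a diffeomorphism on $E$. The corresponding lags again form a null set.

The same argument applies to $\tilde X_\ell$ at the same level $e(\ell)$. At the endpoint where $X_\ell=e(\ell)$, the derivative $X_\ell'$ equals $e'(\ell)-f(0)$ or $f(1)-e'(\ell)$. It vanishes for at most one $\ell\in E$. Fix a lag outside all these exceptional sets, and write $e=e(\ell)$.

*Comparison of the measures.* The sets $\{X_\ell=e\}$ and $\{\tilde X_\ell=e\}$ are compact and consist of isolated points, so they are finite. Consider

$$\Delta(\varepsilon)=m_\ell\big((e,e+\varepsilon)\big)-m_\ell\big((e-\varepsilon,e)\big),\qquad\varepsilon\downarrow0.$$

Only neighborhoods of the finitely many level points contribute.

- An interior regular point contributes $o(\varepsilon)$, because its two linear terms cancel.
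- The regular endpoint contributes $\pm\varepsilon/|X_\ell'|+o(\varepsilon)$.
- An interior nondegenerate extremum contributes a multiple of $\sqrt\varepsilon$, plus $o(\varepsilon)$.

To verify the last item, note that $X_\ell\in C^3$. Near a minimum, $X_\ell=e+\alpha_2t^2+\alpha_3t^3+o(t^3)$ with $\alpha_2>0$. The level $e+\varepsilon$ is reached at

$$t_\pm=\pm\sqrt{\varepsilon/\alpha_2}-\frac{\alpha_3\,\varepsilon}{2\alpha_2^2}+o(\varepsilon).$$

The linear terms cancel in $t_+-t_-$. A maximum is treated in the same way.

Thus $\Delta=k_1\sqrt\varepsilon+k_2\varepsilon+o(\varepsilon)$ with $k_2\ne0$. For $\tilde m_\ell$, no endpoint lies at level $e$, so the corresponding expansion has no linear term. This contradicts $m_\ell=\tilde m_\ell$. ∎

## Appendix B: Proof of Lemma 2

Let $a$ be finite at first. Equation (2) gives

$$(e^U\bar uu')'=e^U\big(|u'|^2+s|u|^2/D\big).$$

Hence $\operatorname{Re}(\bar uu')\ge0$, so $|u|\ge1$ and $\operatorname{Re}(s\zeta)\ge0$. The function $\zeta$ solves

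$$D\zeta'+(b+Ds\zeta)\,\zeta=1,\qquad\zeta(a)=0.\tag{B1}$$

The bracket has real part at least $b_*$, so variation of constants gives $|\zeta|\le1/b_*$. The difference $\eta=\zeta-1/b$ satisfies $D\eta'+b\eta=-Ds\zeta^2-D(1/b)'$. Therefore

$$|\eta(v)|\le Ce^{-b_*v/D}+CD(1+|s|),\qquad 0\le v\le1.\tag{B2}$$

Compare $\psi=\exp(-s\int_v^1\zeta)$ with $\psi_0=\exp(-s\int_v^1b^{-1})$. Both exponents lie in the closed left half-plane, where the exponential is 1-Lipschitz. Thus $|\psi-\psi_0|\le CD|s|(1+|s|)$ on $[0,1]$.

On $(0,1)$ we have $bp_0-Dp_0'=r$ and $p_0(1)=0$. The same argument, run from the right end, gives

$$|p_0/r-1/b|\le Ce^{-b_*(1-v)/D}+CD.$$

For $v<0$, we have $p_0/r\le e^{b_*v/D}/b_*$. Together with normalization and Eq. (B2), these bounds prove Eq. (11). They also show that $p_0$ is within $O(D)$ of $\mathbf 1_{[0,1]}/(Tb)$ in $L^1$. Since

$$N=s\int_a^1p_0\,\zeta\,\psi\,dv,\qquad N_0=\frac sT\int_0^1b^{-2}\psi_0\,dv,$$

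Eq. (12) follows.

For Eq. (13), put $s=i\omega$ and $x=\operatorname{Re}(s\zeta)\ge0$. Then $|P_L|=\exp(-\int_0^1x)$, and Eq. (B1) gives

$$Dx'+bx=D\omega^2\operatorname{Re}(\zeta^2).$$

If $|\omega|\le D^{-1/2}$ and $D$ is small, Eq. (B2) implies $\operatorname{Re}(\zeta^2)\ge c$ on $[1/4,1]$. Hence $x\ge cD\omega^2$ on $[1/2,1]$, which proves Eq. (13) in this range. The min-max principle gives $\nu_j(1)\le\nu_j(0)$, with $\nu_j(0)=\infty$ if $a=0$. By Eq. (4), $|P_L(i\omega)|$ is then nonincreasing in $|\omega|$. This covers the larger frequencies.

None of the constants depends on $a$. As $a\to-\infty$, the probability of reaching $a$ before threshold tends to zero, so $\psi$ converges to its barrier-free counterpart. Equation (B1) and the Arzelà-Ascoli theorem give locally uniform convergence of $\zeta$. All bounds pass to the limit.

Finally, fix $D$. The function $\chi$ is analytic in the open right half-plane and continuous on its closure. Passage times have densities, so $\psi(v;s)\to0$ as $|s|\to\infty$ in this half-plane, for each $v<1$. Hence $P_L\to0$ and, by dominated convergence, $N/s\to0$. Thus $\chi/(1+\tau_hs)\to0$. By the argument principle, the number of right half-plane roots of Eq. (7) can change with the coupling only through the imaginary axis. At $J=0$ there are none. ∎

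## Appendix C: Proof of Theorem 4

We may assume $0\in\mathcal J$. Put $K=Jr$ and $\Sigma=z_0+z_1=(2\mu-1)d$. For small $D$, Eq. (11) shows that $K$ lies in a fixed compact interval on which

$$2(1-\tau_h)-K\Sigma\ge c.\tag{C1}$$

### 1. Exact characteristic equation

Since $b'=-\gamma$, the function $y=\psi'$ solves $Dy''+by'=(s+\gamma)y$, with $y(0)=0$ and $Dy'(0)=sP_L$. Multiply by $p_0$ and integrate by parts, using $bp_0-Dp_0'=r$. With $\pi_0=p_0(0)/r$, this gives

$$(s+\gamma)N=rs\,[\zeta(1)-\pi_0P_L].$$

This is the version with a barrier of the known LIF response formula [16, 17]. For $s\ne0,-\gamma$, Eq. (7) becomes

$$H-K\zeta(1)=P_L\,(H-K\pi_0),\qquad H(s)=\tau_hs+1+\gamma\tau_h+\gamma/s.\tag{C2}$$

We will use the identity

$$|H-Kz_1|^2-|H-Kz_0|^2=-\gamma Kd\,(2\operatorname{Re}H-K\Sigma).\tag{C3}$$

### 2. Stability for $\gamma K<0$

By Lemma 2, it suffices to exclude roots $s=i\omega$ for all admissible $K$ of this sign.

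By Eq. (12), $N/s$ and $(1-P_L)/s$ converge uniformly near $s=0$ as $D\to0$. By Eq. (14), $J\chi(0)=Kd/T+O(D)$. Equation (C1) gives

$$\frac{Kd}T<\frac{2d}{\Sigma T}=\frac{\tanh(T/2)}{T/2}<1.$$

Hence, for some fixed $\omega_0>0$ and small $D$, there is no root with $|\omega|\le\omega_0$.

For $|\omega|\ge\omega_0$, put $M_j=|H-Kz_j|$, so that $M_j\le C|\omega|$. On the imaginary axis, $\operatorname{Re}H=1+\gamma\tau_h$. Equations (C1) and (C3) therefore give $M_1-M_0\ge c|K|/|\omega|$. Taking moduli in Eq. (C2) and using Eq. (11), a root would satisfy

$$(M_1-M_0)+(1-|P_L|)\,M_0\le C|K|D|\omega|.$$

Both terms on the left are nonnegative. The first forces $D\omega^2\ge c$. Then $1-|P_L|\ge c$ by Eq. (13), and $M_0\ge\tau_h|\omega|/2$ for small $D$. The second term now forces $c\le CD$, which fails for small $D$.

### 3. Instability for $\gamma K>0$

Put $R=(H-Kz_1)/(H-Kz_0)$ and $G=-T^{-1}\ln R$. On the disk $|s-in\Omega|\le1$, both $G$ and $G'$ are $O(1/n)$, uniformly in $K$. Fix a large integer $n$. Then $s\mapsto in\Omega+G(s)$ is a contraction of the disk, with a fixed point $s_K=in\Omega+O(1/n)$.

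Since $\operatorname{Re}H(s_K)=1+\gamma\tau_h+O(1/n)$, Eqs. (C1) and (C3) give $|R(s_K)|^2\le1-c|K|$. Hence

$$\operatorname{Re}s_K=-T^{-1}\ln|R(s_K)|\ge c_1|K|$$

for some $c_1>0$. The closed disk $|s-s_K|\le c_1|K|/2$ thus lies in the right half-plane, and its radius is $O(1/n)$.

Put $\theta=s-in\Omega-G(s)$. Then $e^{-sT}-R=R\,(e^{-T\theta}-1)$, which vanishes at $s_K$. On the boundary of the small disk, $c_1|K|/4\le|\theta|=O(1/n)$. Hence $|e^{-sT}-R|\ge c|K|$ there.

By Eqs. (11) and (12), the analytic function

$$P_L-\frac{H-K\zeta(1)}{H-K\pi_0}$$

differs from $e^{-sT}-R$ by $O(D)$ on this disk. If $|K|\ge CD$, Rouché's theorem gives a root of Eq. (C2) with positive real part. ∎

## Appendix D: Proof of Theorem 5

*Part 1.* Insert a barrier at $a=-1/2$. The drifts $f_+$ and $f_-$ are mirror images on both $[a,0]$ and $[a,1]$, so their ISI densities agree by Eq. (8). Removing the barrier changes an interval only if the path reaches $a$. Since $b\ge1+\mu$, this has probability at most $e^{-(1+\mu)|a|/D}$ for each neuron. This proves the bound. For the pure cosine drifts, take $a=-k-1/2$ and let the integer $k$ tend to infinity.

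*Part 2.* Write $b=2+\epsilon\cos2\pi v$ on $[0,1]$, with $\epsilon=\pm1$. Then $T=1/\sqrt3$. Differentiating $Z=1/b$ along the trajectory gives $\ddot Z=4\pi^2(2-3Z)$, with $Z(0)=(2-\epsilon)/3$ and $\dot Z(0)=0$. Hence $Z=(2-\epsilon\cos\Omega t)/3$, and

$$N_0=(1-e^{-sT})\,\chi_0,\qquad \chi_0(s)=\frac1{3T}\Big(2-\frac{\epsilon s^2}{s^2+\Omega^2}\Big),\qquad N_0(i\Omega)=-\frac{i\epsilon\Omega}6.$$

At $s=i\Omega$, the ratio of the two numerators in Eq. (6) therefore tends to $-1$. The denominators have modulus at least $cD$ by Eq. (13), and they differ by at most $4e^{-1/(2D)}$ by part 1. Their ratio tends to $1$.

*Part 3.* For $s\ne0$, Eq. (7) reads

$$1-P_L=\frac{JN}{1+\tau_hs}.\tag{D1}$$

Put $\kappa=N_0(i\Omega)/(1+i\Omega\tau_h)$, so that

$$\operatorname{Re}\kappa=-\frac{\epsilon\,\Omega^2\tau_h}{6(1+\Omega^2\tau_h^2)}.$$

Suppose $\epsilon J>0$, and let $s=i\omega$. For $\omega$ in a fixed small neighborhood of $\pm\Omega$ and small $D$, the right side of Eq. (D1) has negative real part. The left side has nonnegative real part, so there is no root.

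Outside these neighborhoods, $\chi_0$ is bounded, and Eq. (12) gives

$$|N-\chi_0(1-P_L)|\le CD|\omega|(1+|\omega|)^2.$$

We distinguish three ranges.

- For $|\omega|\le1$, Eq. (12) gives $|1-P_L|\ge c|\omega|$, so $|\chi|\le C$.
- For $1\le|\omega|\le D^{-1/2}$, Eq. (13) gives $|1-P_L|\ge cD\omega^2$, so $|\chi|\le C|\omega|$.
- For $|\omega|\ge D^{-1/2}$, we have $|1-P_L|\ge c$ and $|N|\le|\omega|/b_*$, so again $|\chi|\le C|\omega|$.

Thus $|J\chi|<|1+i\omega\tau_h|$ if $|J|\le J_0$ and $J_0$ is small. Lemma 2 gives stability.

Suppose instead $\epsilon J<0$. The point $s_J=i\Omega+J\kappa/T$ has positive real part, proportional to $|J|$. On the disk of radius $\operatorname{Re}s_J/2$ about it, Eq. (12) and Taylor's formula give

$$1-P_L-\frac{JN}{1+\tau_hs}=T(s-s_J)+O(J^2+D).$$

For $CD\le|J|\le J_0$, with $C$ large and $J_0$ small, Rouché's theorem yields a root in this disk. ∎

## References

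[1] H. R. Wilson and J. D. Cowan, Biophys. J. **12**, 1 (1972).

[2] M. Mattia and P. Del Giudice, Phys. Rev. E **66**, 051917 (2002).

[3] E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol. **9**, e1003301 (2013).

[4] G. V. Vinci and M. Mattia, *A 'Rosetta stone' for the population dynamics of spiking neuron networks*, arXiv:2111.03621.

[5] L. Falorsi, G. V. Vinci, and M. Mattia, *Spectral theory for population density dynamics of spiking neurons with refractoriness*, arXiv:2607.20699.

[6] B. Pietras, N. Gallice, and T. Schwalger, *Low-dimensional firing-rate dynamics for populations of renewal-type spiking neurons*, arXiv:2003.06038.

[7] W. Gerstner, Neural Comput. **12**, 43 (2000).

[8] R. D. Vilela and B. Lindner, *Are the input parameters of white-noise-driven integrate-and-fire neurons uniquely determined by rate and CV?*, arXiv:0912.2366.

[9] G. Bal and T. Chou, *On the reconstruction of diffusions from first-exit time distributions*, arXiv:cond-mat/0310681.

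[10] P.-W. Fok and T. Chou, *Reconstruction of potential energy profiles from multiple rupture time distributions*, arXiv:1002.2990.

[11] J. T. Kent, Z. Wahrscheinlichkeitstheorie verw. Gebiete **52**, 309 (1980).

[12] D. Siegmund, Ann. Probab. **4**, 914 (1976).

[13] G. Averkov and G. Bianchi, J. Eur. Math. Soc. **11**, 1187 (2009).

[14] J. Acharya, H. Das, O. Milenkovic, A. Orlitsky, and S. Pan, SIAM J. Discrete Math. **29**, 1340 (2015).

[15] L. F. Abbott and C. van Vreeswijk, Phys. Rev. E **48**, 1483 (1993).

[16] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

[17] B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86**, 2934 (2001).
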